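# Spend Every Message: Universal Resilience to Oblivious Poisoning in the Shuffle Model with One-Bit Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much protection against *poisoning* a per-user message limit can provide in the shuffle model of differential privacy. Wu et al. combined such a limit with one-bit flags, dealt by the shuffler, to bound the influence of corrupted users on frequency estimates. We show that these two resources suffice for every symmetric central-model mechanism with finite domain and range.

Our one-round protocol is information-theoretic and has arbitrarily small statistical error $\eta$. When all $n$ users are honest, it reveals only the mechanism's output. Now let any number $m$ of users be corrupted before the flags are dealt, and suppose they do not see the honest messages. Up to statistical distance $m/n+\eta$, all they can do is lie about their own $m$ records. This is a feasibility result, and the communication is enormous in general.

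The protocol makes honest users exhaust their message allowance, requires honest messages to be hidden from the adversary, and gives up privacy under attack. We prove that none of these features can be removed when flags take a constant number of values. For a statistic of sensitivity one, each of the following forces error $n/4$: constantly many corruptions, if a constant fraction of the allowance is unused; $O(\sqrt n)$ corruptions, if the adversary sees the honest messages; and requiring privacy after a single dropout.

## 1 Introduction

In the shuffle model of differential privacy (DP), users send messages to an analyzer through an anonymous channel [9]. With honest users, its power is now understood. Bitansky, Erabelli, Garg and Ishai [6] showed that one round of shuffling can implement every mechanism available to a trusted curator.

Much less is known when some users are corrupted. Against a curator, a corrupted user can only submit a false record. Against a shuffler, it can also forge noise, impersonate others, or interfere with their encodings. Wu et al. [18] identify the resulting tension between accuracy and poisoning resilience. They ease it for frequency estimation with two tools: a limit on the number of messages per user, and a preprocessing step in which the shuffler deals each user a flag. Their guarantees, like other one-round defenses [3, 11, 17], concern additive statistics.

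This leaves a basic question. *Under a message limit, can a shuffler that only permutes give both the accuracy and the poisoning resilience of a curator, for every task?* We show that it can against oblivious adversaries, up to a failure probability of $m/n$, and we identify the conditions that this requires.

The main obstacle is that a general protocol cannot survive even one extra simulated user per flag value (Lemma 4). The corrupted users must therefore be unable to afford these extra users. A message limit does not ensure this by itself, since they can withhold their prescribed messages and spend the allowance elsewhere.

Our main technical contribution makes such a diversion self-defeating. Users spend almost all of their allowance on random *decoys*. Each user also locks its record with keys that are only just hidden among everyone's decoys. If the corrupted users supply their decoys, they have almost nothing left to attack with. If they withhold even a small fraction, the locks open and the analyzer runs the mechanism itself. The decoys then certify the opened records, so that at most $m$ of them are forged.

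**Contributions.**

- **A universal protocol (Theorem 2).** For every symmetric mechanism with finite domain and range, one protocol handles all $m$ at once. It reduces oblivious poisoning to lying with error $m/n+\eta$. Outside this error, every honest record is counted and the mechanism's coins are unbiased. Privacy holds for honest executions.
- **An enforcement mechanism (Theorem 1).** We turn a uniform limit on anonymous messages into a guarantee of one ballot per user, with polynomially many messages. For noisy histograms, the resulting message count is polynomial in $n$, the domain size and $1/\eta$.
- **Three impossibility results (Theorem 3).** With a constant number of flag values, universality fails under unused allowance, under rushing adversaries, and under a requirement of privacy after one dropout. These bounds allow any number of messages and any analyzer.

Table 1: One-round shuffle protocols under $m$ corruptions, for domain size $d$. The first two are far cheaper than ours.

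| Protocol | Tasks | Resources | Effect of poisoning |
|---|---|---|---|
| Wu et al. [18] | histograms | flags, message limit | $\ell_1$ influence $O\big(\frac mn(1+\frac{d\log(1/\delta)}{\varepsilon^2n})\big)$ |
| Wang et al. [17] | union-preserving queries | one shuffler per group of users | error grows by a factor $m\,\mathrm{polylog}\,n$ |
| Bitansky et al. [6] | all finite mechanisms | one shuffler | users assumed honest |
| Theorem 2 | all finite symmetric mechanisms | one-bit flags, message limit | $m$ false records, up to distance $m/n+\eta$ (oblivious attacks) |

## 2 Related Work

**Poisoning.** Cheu, Smith and Ullman [8] showed that manipulation in the local model can be much stronger than lying. In the shuffle model, influence bounds are known for sums [3] and histograms [11, 18]. Asi et al. [1] prove a lower bound for vector summation when the analyzer adds up the messages. Wang et al. [17] defend all queries that are additive over unions of datasets. Murakami et al. [16] obtain robustness from a shuffler that samples and inserts messages. These defenses do not cover general mechanisms such as the exponential mechanism.

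**General computation by shuffling.** Ishai et al. [14] obtained key agreement and secure summation from anonymity. Beimel et al. [5] compute every functionality in two rounds, with a semi-honest adversary and an honest majority. Halevi et al. [13] introduced additive randomized encodings, and Bitansky et al. [6] constructed statistically secure ones for all finite functions. We use the two-party case of that theorem as a black box. Our masked table in Section 5 follows a standard technique from non-interactive secure computation [4].

Two other ingredients have precedents. The fuzzy vault hides genuine points among chaff [15], and charging a resource for each identity is a classical response to Sybil attacks [12]. To our knowledge, using the threshold at which hiding fails to enforce message quotas is new.

**Robust shuffle privacy.** Balcer et al. [2] and Cheu and Ullman [10] prove lower bounds for protocols that remain private when a constant fraction of users drop out. Section 6 borrows their ideas of padding a transcript with simulated users and applying a local-privacy bound inside a hybrid argument. We reuse the same few simulated users in every hybrid step. This gives a bound for a single dropout, and poisoning bounds that assume no privacy under dropouts.

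## 3 Preliminaries

Two distributions are *$\eta$-close* if their total variation distance is at most $\eta$. We write $+$ for the union of multisets and assume $n\ge2$.

### 3.1 Differential Privacy

A mechanism $\mathcal M:\mathcal X^n\to\mathcal Y$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in Y]\le e^\varepsilon\Pr[\mathcal M(x')\in Y]+\delta$ for all $Y$ and all $x,x'$ differing in one record. We identify $\mathcal X$ with $\mathbb Z_d$ and $\mathcal Y$ with a finite cyclic group. Throughout, $\mathcal M$ is *symmetric*: its output law depends only on the multiset of records. Permuting the records at random makes any mechanism symmetric and preserves DP.

**Definition 1 (Shuffle protocol with flags, after [18]).** A protocol consists of a public multiset of $n$ flags, a randomizer $\mathcal R$ with a finite message space, an analyzer $\mathcal A$, and a limit $k$. The shuffler deals the flags in uniformly random order. User $i$, holding record $x_i$ and flag $b_i$, sends a multiset $\mathcal R(x_i,b_i)$ of at most $k$ messages. The analyzer receives the transcript $\mathbf Y(x)=\sum_i\mathcal R(x_i,b_i)$. The protocol is $(\varepsilon,\delta)$-DP if $x\mapsto\mathbf Y(x)$ is.

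If all flags are equal, this is the standard shuffle model. As in [9, 18], the privacy definition concerns honest executions.

### 3.2 Poisoning Robustness

An adversary corrupts a set $C$ of $m$ users before the deal. It is computationally unbounded and knows the whole dataset and the flags of $C$. It replaces the messages of $C$ by at most $mk$ arbitrary messages. We assume that the limit is enforced, for example by the anonymous tokens of [18, App. F].

The adversary is *oblivious* if it sees neither the coins nor the messages of honest users, as when the channels to the shuffler are private. It is *rushing* if it first sees the multiset of honest messages.

**Definition 2 (Reduction to lying).** An attack on dataset $x$ *reduces to lying with error $\alpha$* if there is a random dataset $x'$, equal to $x$ outside $C$, such that the analyzer's output is $\alpha$-close to $\mathcal M(x')$ run with fresh coins.

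For vector-valued outputs, the *poisoning influence* $\mathrm{Infl}(m)$ is the largest $\ell_1$ shift of the expected output that $m$ corrupted users can cause [18].

### 3.3 Tools

**Fact 1 (Shamir sharing).** For $1\le a\le a'$, an element of a field of size greater than $a'$ can be split into $a'$ field elements so that any $a$ determine it and any $a-1$ are uniform and independent of it.

**Fact 2 (Leftover hash lemma [7]).** Let $A$ be uniform on a set of at least $N$ elements, and let $h$ be an independent uniformly random function into a set of size $N'$. Then $(h,h(A))$ is $\frac12\sqrt{N'/N}$-close to $h$ together with an independent uniform value.

**Fact 3 (Additive randomized encodings [6]).** Let $f$ be a function of two arguments from finite sets, and let $\gamma>0$. There are a finite abelian group $G_0$, independently randomized maps $E_0,E_1$ into $G_0$, a decoder $\mathsf{Out}$ and a simulator $\mathsf S$ such that, for all $(a,b)$,

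- $\mathsf{Out}(E_0(a)+E_1(b))=f(a,b)$ with probability at least $1-\gamma$;
- $E_0(a)+E_1(b)$ is $\gamma$-close to $\mathsf S(f(a,b))$.

## 4 Enforcing One Ballot per User

We start from an idealized setting. Each user casts at most one ballot, and the analyzer learns only a sum of ballot values plus a random offset.

**Definition 3 (Ballot scheme).** A ballot scheme for $\mathcal M$ consists of a finite set $\mathcal B$, a finite abelian group $G$, a map $\phi:\mathcal B\to G$, a data-independent random offset $z\in G$, and randomized maps $\mathsf{Vote}:\mathcal X\to\mathcal B$ and $\mathsf{Dec}:G\to\mathcal Y$. It has *error* $\gamma$ if the following hold.

- **(P)** There is a simulator $\mathsf{Sim}$ such that $z+\sum_i\phi(\mathsf{Vote}(x_i))$ is $\gamma$-close to $\mathsf{Sim}(\mathcal M(x))$ for every $x$.
- **(R)** For every $x$, every $C\subseteq[n]$ and every fixed multiset $V$ of at most $|C|$ ballots, there is an $x'$ equal to $x$ outside $C$ such that
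$$\mathsf{Dec}\Big(z+\sum_{i\notin C}\phi(\mathsf{Vote}(x_i))+\sum_{v\in V}\phi(v)\Big)$$
is $\gamma$-close to $\mathcal M(x')$.

**Design goal.** We want to run a given ballot scheme through the shuffler, although every corrupted user may send $k$ anonymous messages.

### 4.1 Protocol overview

**Preprocessing.** The flags are one $1$ and $n-1$ zeros. The user who receives $1$ is the *dealer*. It receives no messages from other users.

**Ballot layer.** There are $L$ *boxes*. Putting an item in a box means sending it labeled with the box's index. Every user puts its ballot in every box. The dealer hides the ballots under a random flood and sends a *statement* from which the analyzer can compute the required sum.

**Guard layer.** There are $s$ *piles* of random tags. Each user fills a few piles with $K$ decoys each. It also plants $c$ tags, its *canaries*, in every pile and uses them to lock one share of its record. A lock is secure in a filled pile and can be opened in a slightly smaller one. In an honest execution, the analyzer is exactly one share short.

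**Parameters.** For an integer $s$, put
$$\sigma=s^8,\quad L=s^{12},\quad K=L(\sigma|\mathcal B|+n),\quad c=\lceil\sqrt K\ln s\rceil,\quad W=\lfloor K^c/s^6\rfloor,$$
$$\tau=\lceil22\log_2s\rceil,\quad \ell=2n^2\tau,\quad F=n(\ell+1)-1,\quad k=(\ell+1)K+sc+1+L.$$
Let $q$ be a prime in $(s,2s]$. A *fresh tag* is a uniform element of $[s^{43}]$. Since $c=O(s^{10}\sqrt{|\mathcal B|+n}\,\log s)$, the following hold once $s$ exceeds a fixed polynomial in $n,d,|\mathcal B|$:
$$d\le s,\qquad 2n^2\ell^2\le s,\qquad 3nsc\le L,\qquad nk\le s^{21},\qquad 2s^8\le e^{\ln^2s}.\tag{1}$$
They imply $(n+1)(\ell+1)\le s$ and $k\le(\ell+2)K$.

The *flood distribution* gives probability $\frac2\sigma\sin^2(\pi a/\sigma)$ to each $a\in\{1,\dots,\sigma-1\}$.

### 4.2 Algorithms

**Algorithm 1: randomizer $\mathcal R(x,b)$**

*Ballot layer.*

1. Sample one ballot $\mathsf{Vote}(x)$ and put a copy in each box $j\in[L]$.
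2. If $b=1$, sample the offset $z$ and independent flood values $N_{j,v}$ for $j\in[L]$ and $v\in\mathcal B$. Put $N_{j,v}$ copies of $v$ in box $j$. Send $nL$ copies of the statement
$$\Big(\sum_vN_{j,v},\ \ z-\sum_vN_{j,v}\,\phi(v)\Big)_{j\in[L]}.$$

*Guard layer.*

3. Choose $\ell+1-b$ piles independently and uniformly, and put $K$ fresh tags in each. The first $\ell$ choices form the user's *name*.
4. Split $x$ into Shamir shares $y_1,\dots,y_s\in\mathbb Z_q$, any $s-F+1$ of which determine it.
5. For each pile $p$, sample a tuple $A_p$ of $c$ fresh tags and put these tags in pile $p$. Sample uniformly random functions $h_p$ and $g_p$ from $c$-tuples of tags to $[W]$ and $\mathbb Z_q$, respectively. The *lock* for $p$ is $(h_p,\ g_p,\ h_p(A_p),\ g_p(A_p)+y_p)$.
6. Send one *note* containing the name and all $s$ locks.

A pile is *thin* if it holds at most $K-c$ messages. A note is *funded* if its name consists of $\ell$ distinct piles, each holding at least $K$ messages. Two notes *clash* if their names share at least $\tau$ piles.

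**Algorithm 2: analyzer $\mathcal A$**

1. Discard malformed messages.
2. *Alarm.* If at least $s-F+1$ piles are thin:
   - Choose a maximal family of funded notes, no two of which clash.
   - For each chosen note and each thin pile $p$, find the unique $c$-tuple of tags from $p$ with the stated $h_p$-value, and use it to recover $y_p$. Reconstruct the record. If any step fails, use record $0$.
   - Pad the list with zeros to length $n$, run $\mathcal M$ on it, and return the result.
3. *No alarm.* Otherwise:
   - Take the unique statement $(n_j,z_j)_{j\in[L]}$ received at least $nL$ times.
   - Find the first box $j$ holding at most $n_j+n$ messages.
   - Return $\mathsf{Dec}\big(z_j+\sum_{v\text{ in box }j}\phi(v)\big)$.
   - If there is no such statement or box, return a default element of $\mathcal Y$.

### 4.3 Main guarantee

**Theorem 1.** Let $\eta\in(0,1)$, and let the symmetric mechanism $\mathcal M$ have a ballot scheme with error $\eta/2$. For some $s$ polynomial in $n,d,|\mathcal B|$ and $1/\eta$, the protocol satisfies:

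1. **Privacy.** There is a simulator that, given only $\mathcal M(x)$, produces a transcript $\eta$-close to the honest transcript $\mathbf Y(x)$, for every $x$.
2. **Accuracy.** In an honest execution, the output is $\eta$-close to $\mathcal M(x)$.
3. **Robustness.** For every $m$, every oblivious attack by $m$ users reduces to lying with error $m/n+\eta$. Conditioned on an honest dealer, the error is $\eta$.
4. **Communication.** Every user sends at most $k\le s^{21}$ messages, and all but the dealer send exactly $k$.

Item 4 follows by counting. The dealer fills one pile fewer than the others, and Step 2 costs it at most $K$ messages.

### 4.4 Privacy Analysis

The flood must hide the same ballots in all $L$ boxes, although $L$ is much larger than the size of a box. The following lemma, proved in App. A, allows this.

**Lemma 1.** Let $N$ be a vector of independent flood values and $w$ an integer vector. Then $N+w$ is $(\pi\|w\|_2/\sigma)$-close to $N$.

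*Proof of Item 1.* Given the deal, the two layers use independent coins. The law of the ballot layer does not depend on the deal. The layers are therefore independent, and we simulate them separately.

**Ballot layer.** Let $w_v$ be the number of users whose ballot is $v$, and let $Z=z+\sum_vw_v\phi(v)$. Box $j$ holds $N'_{j,v}=N_{j,v}+w_v$ copies of $v$. Entry $j$ of the statement equals
$$\Big(\sum_vN'_{j,v}-n,\ \ Z-\sum_vN'_{j,v}\,\phi(v)\Big).$$
So the whole layer is a fixed function of $(N',Z)$.

Condition on the ballots and $z$, and apply Lemma 1 with $\sum_vw_v^2\le n^2$. It shows that $(N',Z)$ is within $\pi n\sqrt L/\sigma=\pi n/s^2$ of $(N,Z)$. The vector $N$ is independent of $Z$, and (P) simulates $Z$ from $\mathcal M(x)$ with error $\eta/2$.

**Guard layer.** The users make $F$ pile choices in total. Two choices coincide with probability at most $F^2/s$. Two tags coincide with probability at most $(nk)^2/s^{43}\le1/s$. Neither event depends on $x$. Condition on the deal, on distinct pile choices, and on the event that all tags are distinct.

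Fix a chosen pile $p$ and a user $i$. Consider the $K+c$ tags consisting of the decoys in $p$ and user $i$'s canaries in $p$. Condition on this set, on all other tags, on all shares, and on all other locks. User $i$'s tuple $A_p$ is still uniform over $(K+c)!/K!\ge K^c$ possibilities, and the only part of the layer that depends on it is its own lock. By Fact 2, replacing $(h_p(A_p),g_p(A_p))$ by a uniform pair costs at most
$$\tfrac12\sqrt{Wq/K^c}\le s^{-2}.$$

Make this replacement in turn for every user and every chosen pile, at total cost at most $n/s$. The layer now depends on each record only through its shares at the $s-F$ unchosen piles. These are uniform by Fact 1. Hence the guard layer on $x$ is $O(n^2\ell^2/s)$-close to the guard layer on the all-zero dataset, which the simulator can generate.

The total error is $\eta/2+O(n^2\ell^2/s)$. Since $\ell=O(n^2\log s)$, this is at most $\eta$ for polynomially large $s$. ∎

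### 4.5 Accuracy and Robustness Analysis

*Proof of Items 2 and 3.* Item 2 is the case $m=0$ of Item 3. The dealer is corrupted with probability $m/n$. Fix a deal in which it is honest, so that $m\le n-1$, and fix the adversary's messages. Because the adversary is oblivious, this does not affect the honest coins.

**Step 1: Three unlikely events.**

(a) *Two honest pile choices coincide.* This has probability at most $F^2/s$.

(b) *An honest note clashes with an adversarial note.* A fixed name contains at most $\ell$ piles. The chance that $\tau$ of the $\ell$ choices in an honest name fall among them is at most $\binom\ell\tau(\ell/s)^\tau\le2^{-\tau}\le s^{-22}$. There are at most $nk\le s^{21}$ adversarial notes, so this event has probability at most $n/s$.

(c) *In a thin pile, a wrong tuple matches the $h_p$-value of an honest lock.* The contents of the pile are independent of that lock's function $h_p$. For one lock, the probability is therefore at most
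$$\frac{(K-c)^c}{W}\le2s^6e^{-c^2/K}\le2s^6e^{-\ln^2s}\le s^{-2}.$$
Over all honest locks it is at most $n/s$.

These events depend only on the honest guard-layer coins. Fix those coins so that none occurs. This determines whether the alarm sounds, and leaves the ballot-layer coins untouched.

**Step 2: The alarm sounds.** The adversary cannot delete messages, so every honest note is funded. By (a) and (b), an honest note clashes with no other note. Every maximal family thus contains all $n-m$ honest notes. By (c), their records are recovered correctly.

The family has at most $n$ members. Indeed, $n+1$ funded notes without clashes would name at least
$$(n+1)\ell-\tbinom{n+1}2\tau>n(\ell+2)$$
distinct piles, because $\ell=2n^2\tau$. These piles would hold more than $n(\ell+2)K\ge nk$ messages, which is impossible.

The padded list therefore consists of the honest records and $m$ others. The analyzer runs $\mathcal M$ on it with fresh coins. By symmetry, the output has the law of $\mathcal M(x')$ for some $x'$ equal to $x$ outside $C$.

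**Step 3: The alarm does not sound.** At least $F$ piles hold more than $K-c$ messages. The honest users chose only $F-m(\ell+1)$ piles, and any other pile holds at most $nc$ honest messages. So the adversary put at least $K-(n+1)c$ messages in each of $m(\ell+1)$ piles. By (1), the number of its messages outside the piles is at most
$$\begin{aligned}mk-m(\ell+1)\big(K-(n+1)c\big)&=m\big(L+sc+1+(\ell+1)(n+1)c\big)\\&\le m(L+3sc)\ <\ (m+1)L\ \le\ nL.\end{aligned}\tag{2}$$

This has two consequences. No false statement appears $nL$ times, so the analyzer uses the dealer's statement. Also, some box contains at most $m$ adversarial ballots.

If box $j$ contains $a_j$ adversarial ballots, it holds exactly $n_j+(n-m)+a_j$ messages. The analyzer thus selects the first box with $a_j\le m$. This box, and the multiset $V$ of adversarial ballots in it, are determined by the adversary's fixed messages. The input to $\mathsf{Dec}$ is
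$$z+\sum_{i\notin C}\phi(\mathsf{Vote}(x_i))+\sum_{v\in V}\phi(v).$$
By (R), the output is $\eta/2$-close to $\mathcal M(x')$ for some $x'$ equal to $x$ outside $C$.

**Step 4: Averaging.** Average over everything we fixed. Given an honest dealer, the attack reduces to lying with error $\eta/2+(F^2+2n)/s$. This is at most $\eta$ for polynomially large $s$. ∎

## 5 A Protocol for Every Mechanism

It remains to construct a ballot scheme for an arbitrary $\mathcal M$. Fact 3 does not give one directly. Our users have no identities, and corrupted users may cast atypical ballots, colliding ballots, or none.

### 5.1 Selecting a Table Entry

We first remove atypical encodings.

**Lemma 2.** Let $\mathcal T$ be the set of maps from $\mathcal X$ to a finite set, and let $\gamma_0\in(0,1)$. The function $(T,x)\mapsto T(x)$ has an encoding as in Fact 3, with error $\gamma_0$, such that for every $x$, every $e$ in the support of $E_1(x)$ and every $T\in\mathcal T$,
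$$\Pr[\mathsf{Out}(E_0(T)+e)\ne T(x)]\le\gamma_0.$$

*Proof.* Apply Fact 3 with error $\gamma_0^2/(2|\mathcal T|)$. By Markov's inequality and a union bound over $T$, a sample $e$ of $E_1(x)$ violates the displayed condition with probability at most $\gamma_0/2$. Condition $E_1(x)$ on not violating it. This adds at most $\gamma_0/2$ to the simulation error. ∎

### 5.2 The Ballot Scheme

Let $\gamma_0=\gamma/(n+1)$ and $R=\lceil n^2/\gamma_0\rceil$. Each user will pick a random *role* in $[R]$. Let $U$ be the set of vectors in $(\mathbb Z_d\cup\{\bot\})^R$ with exactly $n$ entries different from $\bot$.

**Masked table.** Sample uniform shifts $a\in\mathbb Z_d^R$ and uniform pads $\kappa_{r,u}\in\mathcal Y$ for $r\in[R]$ and $u\in U$. Using an independent run of $\mathcal M$ for each $u$, set
$$\Gamma_u=\mathcal M\big((u_r-a_r)_{r:\,u_r\ne\bot}\big)+\sum_{r\in[R]}\kappa_{r,u}.$$
Split $a$ into Shamir shares $\alpha_1,\dots,\alpha_R$, any $R-n+1$ of which determine it.

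**Labels.** For each role $r$ and each $x\in\mathcal X$, define
$$T_r(x)=\big(x+a_r,\ (\kappa_{r,u})_{u:\,u_r=x+a_r}\big),\qquad \Lambda_r=\big(\alpha_r,\ (\kappa_{r,u})_{u:\,u_r=\bot}\big).$$
Write all labels as elements of a common group $G_1$ of bit strings. Take the encoding of Lemma 2 for maps $\mathcal X\to G_1$, and let $\mathcal E$ be the union of the supports of the $E_1(x)$.

**Ballots and offset.** Put
$$\mathcal B=[R]\times\mathcal E\times G_1,\qquad G=(\mathbb Z_{n+1}\times G_0\times G_1)^R\times\mathcal Y^U.$$
The ballot $\mathsf{Vote}(x)$ is $(r,E_1(x),w)$ with $r$ and $w$ uniform. The value $\phi(r,e,w)$ is $(1,e,w)$ in block $r$ and zero elsewhere. The offset is
$$z=\Big(\big(0,\ E_0(T_r),\ \Lambda_r\big)_{r\in[R]},\ \Gamma\Big).$$

**Decoder.** Call a role *vacant* if the first entry of its block is $0$, and *single* if it is $1$. Read $\Lambda_r$ from each vacant role. Apply $\mathsf{Out}$ to the second entry of each single role to obtain a label $T_r(\cdot)$.

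- If $n$ roles are single, the labels specify a vector $u^*\in U$ and all pads $\kappa_{r,u^*}$. Return $\Gamma_{u^*}-\sum_r\kappa_{r,u^*}$.
- Otherwise, reconstruct $a$ from the vacant roles and recover the records of the single roles. Pad them with zeros to length $n$ and run $\mathcal M$.

If a step fails, return a default value.

**Lemma 3.** This ballot scheme has error $\gamma$.

*Proof of (R).* With at most $n$ ballots, the first entry of each block counts its ballots exactly. For each adversarial ballot $(r,e,w)$, fix a record $x$ such that $e$ is in the support of $E_1(x)$. Let $x'$ consist of the honest records, the records of those adversarial ballots whose role is unique within $V$, and enough zeros to make $n$ records.

Except with probability $n^2/R\le\gamma_0$, each honest user is alone in its role. By Lemma 2, all single roles then yield the correct label, except with probability $n\gamma_0$.

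If $n$ roles are single, all others are vacant. With correct labels, the decoder returns the run of $\mathcal M$ stored at $u^*$, whose law is that of $\mathcal M(x')$. Otherwise at most $n-1$ roles are occupied, so at least $R-n+1$ are vacant. The decoder recovers $a$ and runs $\mathcal M(x')$ itself. The error is at most $(n+1)\gamma_0=\gamma$.

*Proof of (P).* At cost $\gamma_0$, condition on distinct roles. The set $O$ of occupied roles is uniform and independent of $x$. For $r\in O$, let $x_{(r)}$ be the record of its occupant.

In each block $r\in O$, the third entry is uniform because of the mask $w$. Given all the maps $T_r$, we may replace the second entry by $\mathsf S(T_r(x_{(r)}))$, at total cost $n\gamma_0$. The sum can then be generated from:

- the labels $T_r(x_{(r)})$ for $r\in O$;
- the values $a_r$, $\alpha_r$ and $(\kappa_{r,u})_{u\in U}$ for $r\notin O$;
- the table $\Gamma$.

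The first two items consist of independent uniform values, whatever $x$ is. In particular, they include only $R-n$ shares of $a$.

Now take $u\ne u^*$. Both vectors have exactly $n$ entries different from $\bot$, so they differ at some $r\in O$. The pad $\kappa_{r,u}$ does not occur in the first two items. Hence the entries $\Gamma_u$ for $u\ne u^*$ are uniform and independent of everything else listed. Finally, $\Gamma_{u^*}$ is a sample of $\mathcal M(x)$ plus known pads. All three items can therefore be sampled from $\mathcal M(x)$. ∎

### 5.3 Main result

**Theorem 2 (Universal protocol).** Let $\mathcal M:\mathcal X^n\to\mathcal Y$ be a symmetric $(\varepsilon,\delta)$-DP mechanism with $\mathcal X$ and $\mathcal Y$ finite, and let $\eta\in(0,1)$. There is a one-round shuffle protocol with one-bit flags and a finite message limit that satisfies:

1. **Privacy.** Its honest execution is $(\varepsilon,\ \delta+(1+e^\varepsilon)\eta)$-DP.
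2. **Accuracy.** Its honest output is $\eta$-close to $\mathcal M(x)$.
3. **Robustness.** For every $m$, every oblivious attack by $m$ users reduces to lying with error $m/n+\eta$.

*Proof.* Apply Theorem 1 to the scheme of Lemma 3 with $\gamma=\eta/2$. The simulated transcript is a post-processing of $\mathcal M(x)$, so it is $(\varepsilon,\delta)$-DP. Replacing it by the real transcript on both sides of the DP inequality adds $(1+e^\varepsilon)\eta$. ∎

**Corollary 1 (Influence).** Let the analyzer apply a map $\Pi$ to its output, where $\Pi(\mathcal Y)$ has $\ell_1$ diameter $\Delta$. Suppose that changing one record moves $\mathbb E\,\Pi(\mathcal M(x))$ by at most $\lambda$ in $\ell_1$. Then, for oblivious attacks,
$$\mathrm{Infl}(m)\le m\lambda+(m/n+2\eta)\Delta.$$

*Proof.* Lying moves the mean by at most $m\lambda$. The means of two $\alpha$-close laws on $\Pi(\mathcal Y)$ differ by at most $\alpha\Delta$. Apply this to the honest and the attacked execution. ∎

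**Remark 1 (Frequency estimation).** Let $\mathcal M(x)$ be the count vector plus any bounded, data-independent integer noise $\nu$. It has an error-free ballot scheme with $\mathcal B=\mathcal X$. Take $\mathsf{Vote}(x)=x$, $\phi(j)=\mathbf e_j-\mathbf e_0$ and $z=\nu+n\mathbf e_0$, modulo a large integer, where $\mathbf e_j$ is a unit vector. A missing ballot counts as record $0$. Theorem 1 then gives $k=\mathrm{poly}(n,d,1/\eta)$, whatever the noise distribution.

## 6 Limits of Poisoning Resilience

Let $n$ be even and $D=n^4$, and let records be vectors in $[n^7]^D$. Two records *match* if they agree in some coordinate. Let $\mu(x)$ be the largest number of disjoint matching pairs of users.

Changing one record changes $\mu$ by at most $1$. Adding two-sided geometric noise and clipping to $[0,n/2]$ gives a symmetric $\varepsilon$-DP mechanism with error $O(1/\varepsilon)$. By Theorem 2, a shuffle protocol estimates $\mu$ within $m+O(1/\varepsilon)$, with probability at least $0.9-m/n$, under every oblivious attack. We now show that this depends on each of the three features of our protocol.

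**Theorem 3.** Let $n$ be even and sufficiently large, $\varepsilon\le n$ and $\delta\le1/(100n)$. Consider any $(\varepsilon,\delta)$-DP protocol for estimating $\mu$, with $t$ distinct flag values and any limit $k$. In each case below, there is a dataset on which the error is at least $n/4$ with probability at least $0.4$.

1. **Unused allowance.** For every record, an honest user sends at most $(1-\rho)k$ messages in expectation over its flag and coins, where $\rho>0$. The error occurs under an oblivious attack, for any $m$ with $2t/\rho+100/\rho^2\le m\le n$.
2. **Rushing.** The error occurs under a rushing attack, for any $m$ with $11\sqrt{tn}\le m\le n$.
3. **One dropout.** The transcript remains $(\varepsilon,\delta)$-DP when any one user is silent. The error occurs with no attack.

### 6.1 A Few Fake Users Erase the Statistic

Let $\mathcal D_0$ consist of $n$ independent uniform records. To sample from $\mathcal D_1$, start from $\mathcal D_0$. For each pair of users $(2i-1,2i)$, choose a uniform coordinate and copy it from the first record to the second.

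Under $\mathcal D_1$ we have $\mu=n/2$. Under $\mathcal D_0$ we have $\mu=0$, except with probability $\binom n2D/n^7\le1/(2n)$.

Let $\mathbf F$ be the messages of $t$ *fake users*, one for each flag value, who run $\mathcal R$ on independent uniform records.

**Lemma 4.** Under the hypotheses of Theorem 3, the laws of $\mathbf Y(x)+\mathbf F$ for $x\sim\mathcal D_0$ and $x\sim\mathcal D_1$ are $0.02$-close. In Case 3, the same holds for $\mathbf Y(x)$ alone.

We need a standard kind of information bound, proved in App. B.

**Lemma 5.** Let $X$ be a uniform record, jointly distributed with finite random variables $Q$ and $B$. Suppose that $B$ takes at most $t$ values, and that the laws of $Q$ given any two values of $X$ satisfy the $(\varepsilon,\delta)$-DP inequality. Let $J\in[D]$ and $\xi\in[n^7]$ be uniform and independent of each other and of $(X,Q,B)$. Then the distance between $(J,X[J],Q,B)$ and $(J,\xi,Q,B)$ is at most
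$$2\delta+\sqrt{(\varepsilon+\ln t)/(2D)}.$$

*Proof of Lemma 4.* Pass from $\mathcal D_0$ to $\mathcal D_1$ one pair at a time. In one step, call the two users $1$ and $2$, and fix all other records. Let $X=x_1$ and let $B$ be the flag of user $2$.

Let $Q$ consist of the messages of all real users except user $2$, together with those of the fake user with flag $B$. That fake user's record is uniform and independent of the deal. So $Q$ is an honest transcript for a dataset in which $x_2$ has been replaced by a uniform record. It is therefore $(\varepsilon,\delta)$-DP in $X$.

Given $(J,a,Q,B)$, complete $Q$ as follows. Draw $x_2$ uniformly subject to $x_2[J]=a$, add $\mathcal R(x_2,B)$, and add the other $t-1$ fake users. Taking $a=\xi$ gives one hybrid, and taking $a=X[J]$ gives the next. By Lemma 5, they are $(2\delta+n^{-3/2})$-close. The $n/2$ steps cost at most $n\delta+1/(2\sqrt n)\le0.02$.

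In Case 3, the messages of the users other than $2$ are already DP in $X$. The same argument applies without fake users. ∎

### 6.2 Paying for the Fake Users

*Proof of Theorem 3.* It suffices to make the analyzer's views under $\mathcal D_0$ and $\mathcal D_1$ $0.18$-close. Comparing the estimate with $n/4$ then shows that the two failure probabilities sum to at least $0.82-1/(2n)\ge0.8$. Averaging fixes a dataset and a corrupted set. Case 3 is now immediate from Lemma 4.

**Case 1.** The corrupted users run the protocol honestly. If their total unused allowance $S$ is at least $tk$, they also send $\mathbf F$.

We have $\mathbb ES\ge m\rho k\ge2tk$, and each user's contribution to $S$ lies in $[0,k]$. The flags of two users are $1/n$-close to independent, so their contributions have covariance at most $k^2/n$. Thus $\mathrm{Var}\,S\le2mk^2$. By Chebyshev's inequality,
$$\Pr[S<tk]\le8/(m\rho^2)\le0.08.$$
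The two views are within $0.02+2\cdot0.08=0.18$.

**Case 2.** Use Lemma 4 to couple an execution under $\mathcal D_0$ with one under $\mathcal D_1$, so that $\mathbf Y+\mathbf F=\mathbf Y'+\mathbf F'$ with probability at least $0.98$. Pad the messages of every real or fake user with blanks to fill exactly $k$ positions.

When the coupling succeeds, the padded multisets are equal too. We can then pair the $nk$ positions of real users in the first execution with those in the second, so that at most $tk$ pairs hold unequal symbols.

Choose independent uniform sets $C$ and $C'$ of $m$ users, one for each execution. Let $\mathbf H$ and $\mathbf H'$ be the padded multisets of honest messages. Build a multiset $\mathbf W$ by taking from each pair the symbols in its honest positions, only once if they are equal. Then $\mathbf W$ contains both $\mathbf H$ and $\mathbf H'$, and
$$|\mathbf W|\le nk+tk-kZ,$$
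where $kZ$ counts the pairs whose positions are both corrupted.

We claim that $Z\ge t$ with probability at least $0.9$. Write $Z=\sum_{i\in C,\,j\in C'}P_{ij}$, where $kP_{ij}$ counts the pairs joining user $i$ to user $j$. The matrix $P$ is doubly stochastic. With $p=m/n$, we get $\mathbb EZ=p^2n\ge121t$. Separating the terms of $Z^2$ by whether they share a row or a column gives
$$\mathbb EZ^2\le p^2n+2p^3n+p^4n^2.$$
Thus $\mathrm{Var}\,Z\le3p^2n$, and $\Pr[Z<t]\le12/(p^2n)\le0.1$.

If the coupling succeeds and $Z\ge t$, set $\mathbf V=\mathbf V'=\mathbf W$. Otherwise set $\mathbf V=\mathbf H$ and $\mathbf V'=\mathbf H'$. In either event, $\mathbf V$ is $\mathbf H$ plus at most $mk$ symbols.

Under $\mathcal D_0$, the rushing adversary knows $(x,C,\mathbf H)$. It samples $\mathbf V$ from its conditional law and sends the non-blank symbols of $\mathbf V-\mathbf H$. Under $\mathcal D_1$, it does the same with $\mathbf V'$. Since $\mathbf V=\mathbf V'$ with probability at least $0.88$, the views are $0.12$-close. ∎

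## 7 Discussion

**Privacy under attack.** When the alarm sounds, the analyzer learns the multiset of honest records, and one silent user can trigger it. By Theorem 3(3), no universal protocol in this model can retain DP after one dropout. For particular tasks, such as counting, protocols can retain it [2, 17]. We also make no privacy claim if users collude with the analyzer.

**Communication.** Theorem 1 uses polynomially many messages in $|\mathcal B|$ and $1/\eta$, but the notes are long and opening a lock requires exhaustive search. The ballot set of Section 5 is at least doubly exponential in $n$. We do not know whether efficient mechanisms have efficient protocols with the same guarantee.

**The flags.** The term $m/n$ is the probability of a corrupted dealer. We leave open whether this term, or the flags themselves, can be removed. The poisoning bounds in Theorem 3 weaken as $t$ grows and are vacuous when all flags are distinct.

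## 8 Conclusion

A message limit and one dealt bit per user let a shuffler implement every finite symmetric mechanism, privately when users are honest, while reducing oblivious poisoning to lying with error $m/n+\eta$. What makes this possible is the small gap between the limit and what honest users send. With a constant number of flag values, a constant relative gap lets constantly many corrupted users destroy a statistic of sensitivity one.

## A Proof of Lemma 1

Let $\psi(a)=\sqrt{2/\sigma}\,\sin(\pi a/\sigma)$ for $0\le a\le\sigma$, and let $\psi(a)=0$ for other integers. Then $\psi^2$ is the flood distribution. Wherever $\psi(a)\ne0$,
$$\psi(a-1)+\psi(a+1)=2\cos(\pi/\sigma)\,\psi(a).$$
Multiplying by $\psi(a)$ and summing gives $\sum_a\psi(a)\psi(a+1)=\cos(\pi/\sigma)$. A unit shift therefore moves $\psi$ by $\sqrt{2-2\cos(\pi/\sigma)}\le\pi/\sigma$ in $\ell_2$. By the triangle inequality, a shift by $w_i$ moves it by at most $\pi|w_i|/\sigma$.

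The quantity $\|\sqrt P-\sqrt{P'}\|_2^2$ is subadditive over product distributions. By Cauchy–Schwarz, total variation distance is at most $\|\sqrt P-\sqrt{P'}\|_2$. The lemma follows. ∎

## B Proof of Lemma 5

Let $Q_x$ be the law of $Q$ given $X=x$, and fix a record $x_0$. The DP inequality gives
$$\sum_y\big(Q_x(y)-e^\varepsilon Q_{x_0}(y)\big)_+\le\delta.$$
Move this excess mass to points where $Q_x<e^\varepsilon Q_{x_0}$. There is room for it, because $e^\varepsilon Q_{x_0}$ has total mass at least $1$. We obtain a law $Q'_x\le e^\varepsilon Q_{x_0}$ that is $\delta$-close to $Q_x$.

Couple a variable $Q'$ having these conditional laws with $(X,Q,B)$, so that $\Pr[Q'\ne Q]\le\delta$. Then
$$I(X;Q')\le\mathbb E_x\,\mathrm{KL}(Q'_x\,\|\,Q_{x_0})\le\varepsilon,$$
and so $I(X;Q',B)\le\varepsilon+\ln t$. The coordinates of $X$ are independent, which gives
$$\sum_{j=1}^DI(X[j];Q',B)\le\varepsilon+\ln t.$$
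By Pinsker's and Jensen's inequalities, $(J,X[J],Q',B)$ and $(J,\xi,Q',B)$ are $\sqrt{(\varepsilon+\ln t)/(2D)}$-close. Replacing $Q'$ by $Q$ in both tuples adds at most $2\delta$. ∎
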